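\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\dist}{{\rm dist}}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\B{\mathbb B}
\def\eps{\epsilon}\def\erm{\widehat\theta}

\begin{document}
\title{Removing the Error Floor of Distributed Newton-type Estimation\\ with Non-smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ observations are split among $L$ machines and that a $p$-dimensional parameter is estimated under a convex loss. For a smooth loss, the distributed First-Order Newton-type Estimator (FONE) of Chen, Liu and Zhang comes within $N^{-\gamma}$ of the pooled empirical risk minimizer, for any $\gamma$, in a constant number of rounds. For a non-smooth loss their bound stays above $p\log n/n$, where $n=N/L$, and a recent analysis of pooled subgradient descent stops at $p\log N/N$. We show that the accuracy $N^{-\gamma}$ is attainable in a constant number of rounds for general non-smooth losses as well, provided that some of the curvature is not carried by kinks. Each machine sends $O(p)$ numbers per round as soon as $L\ge pN^{\delta}$ for some $\delta>0$. This threshold is essentially necessary: with $o(p^2)$ bits in total, no constant-round protocol can guarantee an error $o(p/N)$, and a normalized FONE nearly attains $p/N$ for every $L$. For quantile regression and other piecewise linear losses, whose curvature comes from kinks alone, we recover a pooled minimizer exactly.
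\end{abstract}

\section{Introduction}

A distributed estimator is usually judged against the estimator that one would compute after pooling the data. If the two agree to an arbitrary polynomial order, then rates, expansions and limit laws of the pooled estimator transfer to the distributed one. Such agreement is well understood for smooth losses. This paper asks when it is possible for non-smooth ones.

Let $f(\cdot,\xi)$ be a convex loss on $\R^p$ with subgradient $g(\cdot,\xi)$, and let $\theta^*$ minimize the population risk. Independent copies $\xi_1,\dots,\xi_N$ of $\xi$ are stored on $L\ge2$ machines, $n=N/L$ on each. A pooled empirical risk minimizer (ERM) is any
\[
\erm\in\argmin_{\theta\in\R^p}F_N(\theta),\qquad F_N(\theta)=\frac1N\sum_{i=1}^Nf(\theta,\xi_i).
\]
In one \emph{round}, the first machine broadcasts a message and the others reply. We count an observation as $O(p)$ numbers, as in regression.

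The Newton-type methods of \citet{SSZ}, \citet{JLY} and \citet{FGW} converge geometrically to $\erm$ under smoothness assumptions. The distributed FONE of \citet{CLZ} uses only subgradients. After a constant number of rounds, its distance to $\erm$ is $O_\P(N^{-\gamma})$ for any $\gamma$ when the loss is smooth. When it is not, their main theorem bounds this distance by
\begin{equation}\label{eq:old}
O_\P\Big(\frac{q_N}{N}+\sqrt{\eta_n}\,\frac{p\log n}{m}+\Big(\frac{p\log n}{n}\Big)^{\gamma}\Big),\qquad \tfrac12<\gamma<1.
\end{equation}
Here $\eta_n$ and $m$ are a step-size and a batch size, and $q_N$ is an assumed bound on $\|\sum_ig(\erm,\xi_i)\|$. The last term depends on the local sample size. It exceeds even the statistical error $\sqrt{p/N}$ once $L\ge\sqrt{N/p}$.

For quantile regression, \citet{CLZ19} and \citet{TBZ} obtain the pooled statistical rate with many machines by smoothing the loss, which changes the target. The closest recent result on the unsmoothed ERM is due to \citet{CFTZ}. For residual and max-affine losses, they prove that $O(\log N)$ pooled subgradient steps come within $O(p\log N/N)$ of $\erm$. In a distributed system each step costs a round. Below this scale, individual kinks of $F_N$ become visible and the population Hessian no longer describes $F_N$. Protocols for worst-case data can reach high accuracy, but at a larger cost. For instance, \citet{GLP} solve well-conditioned linear programs by exchanging about $Lp^{3/2}+p^2$ numbers.

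We obtain the following results, each with a constant number of rounds.
\begin{enumerate}
\item \textbf{Any number of machines.} Under the assumptions of \citet{CLZ}, without the one on $q_N$, the bound \eqref{eq:old} can be replaced by $(p\log N/N)^\gamma$ for any $\gamma<1$ (Theorem \ref{th:one}). This is a preliminary step.
\item \textbf{No floor beyond about $p$ machines.} Our main result (Theorem \ref{th:main}) gives the error $N^{-\gamma}$ for every $\gamma$, under a weak curvature condition. Without that condition it still improves the objective gap $(p\log N/N)^2$ by a factor of nearly $p/L$. The loss need not be of regression type.
\item \textbf{A floor below about $p$ machines.} There, the error $p/N$ cannot be improved in general by any protocol with short messages (Theorem \ref{th:low}).
\item \textbf{Exact recovery.} For quantile regression, which fails the curvature condition, the error can be made zero (Theorem \ref{th:exact}).
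\end{enumerate}

The main idea is to let the machines send a few observations along with their subgradients. Each observation is sampled in proportion to the opening of a paraboloid that lies above its loss and nearly touches it at the current iterate. We show that these openings average $O(p\log N)$, and that this one-point property can replace smoothness in a variance reduction argument.

Several ingredients are borrowed. Sampling by smoothness constants in variance reduction appears in \citet{XZ}, and shrinking towards the snapshot in \citet{AZ}. Touching paraboloids are a standard device in elliptic regularity \citep{CC}. Our stability argument is of the kind used by \citet{SSSS}. Iterative refinement with subsampled losses was studied by \citet{RMM} for smooth losses, and by \citet{JLLS} for generalized linear models whose Bregman divergences are nearly symmetric and grow superlinearly. Neither result covers the check loss or a general loss with kinks.

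Section \ref{sec:method} gives the algorithms, Section \ref{sec:theory} the general theory, and Section \ref{sec:exact} the application to piecewise linear losses. Section \ref{sec:conc} concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\B(\theta,r)$ for a closed ball, and $\eps_m=p\log m/m$. The average subgradient over all data is $g_N$. The average loss and subgradient on the first machine are $F_n$ and $g_n$. Constants $c,C$ do not depend on $n,N,p$ and may change from line to line. We abbreviate ``with probability tending to one'' as w.h.p.

\section{Methodology}\label{sec:method}

The procedure has two stages. The first localizes $\erm$ with subgradients alone, and the second resolves $F_N$ at finer scales. Three examples indicate the scope.

\begin{example}[Ridge-penalized losses]\label{ex:ridge}
$f$ is a convex loss plus $\kappa\|\theta\|^2/2$, with $0<\kappa\le1$, as in the support vector machine.
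\end{example}
\begin{example}[Robust regression]\label{ex:rob}
$f(\theta,\xi)=\ell(Y-X'\theta)$, where $\ell$ is convex, Lipschitz, and strongly convex on some interval. One instance is the sum of a check loss and a Huber loss.
\end{example}
\begin{example}[Quantile regression]\label{ex:qr}
$f(\theta,\xi)=\ell(Y-X'\theta)$ with $\ell(x)=x(\alpha-1\{x\le0\})$ and $\P(Y\le X'\theta^*\mid X)=\alpha\in(0,1)$.
\end{example}

\subsection{Normalized distributed FONE}

Let $\Sigma$ be the population Hessian at $\theta^*$. FONE approximates $\Sigma^{-1}a$ from differences of local subgradients at points about $\|a\|$ apart. These differences are uninformative when $\|a\|<\eps_n$, which causes the floor in \eqref{eq:old}. Algorithm \ref{alg:one} therefore rescales the pooled subgradient to a fixed length $\tau_n$ before applying FONE. The same rescaling was used by \citet[Section 4]{CLZ} for variance estimation. The perturbations $\zeta_k$ are zero except in Section \ref{sec:exact}.

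\begin{algorithm}[ht]
\caption{Normalized distributed FONE}\label{alg:one}
\textbf{Input:} initial estimator $\erm_0$, length $\tau_n$, number of rounds $K$. Set $T=\lceil\log^3n\rceil$.
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Collect local subgradient sums and form $a_k=g_N(\erm_{k-1})+\zeta_k$.
\STATE On the first machine, start at $z_0=\erm_0$ and compute, for $t=1,\dots,T$ (with $0/0=0$),
\[
z_t=z_{t-1}-(\log n)^{-1}\{g_n(z_{t-1})-g_n(z_0)+\tau_na_k/\|a_k\|\}.
\]
\STATE Set $\erm_k=\erm_{k-1}+\|a_k\|(z_T-z_0)/\tau_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Refinement by curvature sampling}

Fix $\delta,\gamma>0$ and a budget $s$, which is the order of the total number of observations sent in a round. Put
\[
\eta=N^{-\delta},\quad b=\frac{Np\log N}{s},\quad \lambda=\frac{2b}{\eta^2N},\quad R=\frac{2\sqrt{\eps_N}}{\eta},\quad t_N=N^{-\gamma-2}.
\]
Define the second difference and the \emph{opening} of the loss at $\theta$ by
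\[
h(\theta,u,\xi)=f(\theta+u,\xi)+f(\theta-u,\xi)-2f(\theta,\xi),\qquad
M(\theta,\xi)=\sup_{\|u\|\le R}\frac{h(\theta,u,\xi)}{\|u\|^2+t_N^2}.
\]
For a regression loss the supremum is attained along $X$, so it is one-dimensional. An observation has a large opening when one of its kinks is close to $\theta$.

Algorithm \ref{alg:two} keeps the observations with opening at least $b$ as they are. It subsamples the rest and replaces their losses by Moreau envelopes. The final shrinkage by $1-\eta$ makes the cost of this smoothing proportional to the current objective gap, up to a negligible term.

\begin{algorithm}[ht]
\caption{Refinement by curvature sampling}\label{alg:two}
\textbf{Input:} the output $\vartheta_0$ of Algorithm \ref{alg:one}, number of rounds $K$. Set $\mathcal B=\B(\vartheta_0,\sqrt{\eps_N})$.
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Broadcast $\vartheta=\vartheta_{k-1}$. Let $M_i=M(\vartheta,\xi_i)$ and $\pi_i=\min(1,M_i/b)$.
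\STATE Each machine draws independent $I_i\sim{\rm Bernoulli}(\pi_i)$. It sends its subgradient sum at $\vartheta$ and its observations with $I_i=1$.
\STATE Let $U=\mathcal B-\vartheta$ and $D_i(u)=f(\vartheta+u,\xi_i)-f(\vartheta,\xi_i)-g(\vartheta,\xi_i)'u$. Put $\bar D_i=D_i$ if $\pi_i=1$, and otherwise
$\bar D_i(u)=\min_{v\in U}\{D_i(v)+(M_i/\eta)\|u-v\|^2\}$.
\STATE Set $\vartheta_k=\vartheta+(1-\eta)\tilde u$, where
\begin{equation}\label{eq:sur}
\tilde u=\argmin_{u\in U}\Big\{g_N(\vartheta)'u+\frac1N\sum_{i:I_i=1}\frac{\bar D_i(u)}{\pi_i}+\frac\lambda2\|u\|^2\Big\}.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Let $\Theta=\B(\theta^*,R_0)$ and $\Theta_0=\B(\theta^*,R_0/4)$ for a constant $R_0>0$.

\medskip\noindent{\tt(B1)} $p=O(n^a)$ and $N\le n^A$ for constants $0<a<1<A$. The initial estimator is computed on the first machine, and $\|\erm_0-\theta^*\|=O_\P(n^{-\delta_1})$ for some $\delta_1>0$.

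\medskip\noindent{\tt(B2)} The map $G(\theta)=\E g(\theta,\xi)$ vanishes at $\theta^*$ and has a $C$-Lipschitz Jacobian on $\Theta$. The eigenvalues of $\Sigma=\nabla G(\theta^*)$ lie in $[c_1,1/c_1]$. There is $t_0>0$ such that, for all $\theta_1,\theta_2\in\Theta$ and unit vectors $v$, with $Z=v'\{g(\theta_1,\xi)-g(\theta_2,\xi)\}$,
\[
\E e^{t_0|v'g(\theta_1,\xi)|}\le C,\qquad \E Z^2e^{t_0|Z|}\le C\|\theta_1-\theta_2\|.
\]
The Lipschitz constant $\Lambda(\xi)$ of $f(\cdot,\xi)$ on $\Theta$ satisfies $\E\Lambda^2\le Cp$.

\medskip
Condition {\tt(B2)} follows from the conditions {\tt(C2)} and {\tt(C3$^*$)} under which \eqref{eq:old} was proved. The ERM of the first machine is a valid $\erm_0$ by Lemma \ref{lem:inc}. Throughout, we take
\[
\tau_n=n^{-\delta_0},\qquad 0<\delta_0<\min\{\delta_1,(1-a)/3\},\qquad c_0=\delta_0/(2A).
\]

\subsection{Theory for normalized FONE}

\begin{theorem}[Any number of machines]\label{th:one}
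Assume {\tt(B1)} and {\tt(B2)}. W.h.p., for all $K$ and every ERM $\erm$, Algorithm \ref{alg:one} satisfies
\[
\|\erm_K-\erm\|\le C\,N^{(1-c_0)^K}\,\frac{p\log N}{N}.
\]
\end{theorem}

For any $\gamma<1$, a constant $K$ thus gives the error $\eps_N^\gamma=o(\sqrt{p/N})$ if $\gamma>1/2$, without the restriction $L\le\sqrt{N/p}$. The level $C\eps_N$ of \citet{CFTZ} is reached in $O(\log\log N)$ rounds.

\subsection{Theory for curvature sampling}

We first describe a single round. Write $\Delta(\theta)=F_N(\theta)-\min F_N$. The next result holds for arbitrary convex losses and arbitrary data.

\begin{proposition}[One round]\label{prop:step}
Suppose that $\eta\le1/2$ and that $\mathcal B$ contains an ERM $\erm$. Given the data and $\vartheta_{k-1}$,
\[
\E\Delta(\vartheta_k)\le15\eta\,\Delta(\vartheta_{k-1})+\frac\lambda2\|\vartheta_{k-1}-\erm\|^2+4bt_N^2.
\]
\end{proposition}

A round therefore acts like a proximal step on the pooled objective, with a penalty $\lambda$ of order nearly $p/s$. To convert a small gap into a small distance we need some curvature at fine scales. Indeed, under {\tt(B2)} alone the set of ERMs can have diameter of order $1/N$, as it does for a sample median.

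\medskip\noindent{\tt(B3)} For some $\kappa\in(0,1]$, which may tend to zero,
\[
\E\min\{1,h(\theta,u,\xi)/\|u\|^2\}\ge\kappa\qquad\text{for all }\theta\in\Theta_0,\ 0<\|u\|\le R_0/4.
\]

This condition places no restriction on the kinks, since it is preserved when any convex function is added to the loss. It holds in Examples \ref{ex:ridge} and \ref{ex:rob} (Appendix \ref{app:ver}).

\begin{theorem}[Main result]\label{th:main}
Assume {\tt(B1)} and {\tt(B2)}, fix $\delta,\gamma>0$, and let $pN^{4\delta}\le s\le N$. Run Algorithm \ref{alg:one} for a constant number $K_1$ of rounds with $(1-c_0)^{K_1}\le\delta$. Then run Algorithm \ref{alg:two} for $K=\lceil(2\gamma+4)/\delta\rceil$ rounds.
\begin{enumerate}
\item[(a)] W.h.p., in each round each machine sends one $p$-vector and $O(s/L+\log N)$ observations. It sends $O(1)$ observations if $s\le LN^{-\delta}$.
\item[(b)] $\Delta(\vartheta_K)=O_\P\big(s^{-1}pN^{2\delta}\log N\cdot\eps_N^2\big)$.
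\item[(c)] If also {\tt(B3)} holds and $\kappa s\ge pN^{4\delta}$, then w.h.p.\ every ERM $\erm$ satisfies
\[
\|\vartheta_K-\erm\|\le N^{-\gamma}.
\]
\end{enumerate}
In particular, if {\tt(B3)} holds and $L\ge pN^{5\delta}/\kappa$, the error $N^{-\gamma}$ is attained in a constant number of rounds with $O(p)$ numbers per machine.
\end{theorem}

Part (c) is the conclusion that \citet{CLZ} obtain for smooth losses, and it has none of the three terms of \eqref{eq:old}. For comparison with (b), an estimator known only to lie within $C\eps_N$ of $\erm$ has the gap guarantee $O(\eps_N^2)$. Note also that additional machines now help, because they supply bandwidth for the sampled observations.

\subsection{A lower bound}

The next theorem explains the condition on $L$. A \emph{$B$-bit protocol} may use arbitrary randomized local computations and has at most $2^B$ possible transcripts. Its output $\tilde\theta$ is computed on the first machine.

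\begin{theorem}[The floor with few machines]\label{th:low}
Fix $K$, and let $p\to\infty$, $p=o(N)$ and $L\ge2$. There are a constant $c_K>0$ and a model satisfying {\tt(B2)} and {\tt(B3)}, with absolute constants and $\kappa=1/2$, such that for large $p$ every $K$-round $B$-bit protocol with $B\le c_Kp^2$ satisfies
\[
\P\big(\|\tilde\theta-\erm\|\ge c_K\,p/N\big)\ge0.9.
\]
This holds even if the law of $\xi$, and hence $\theta^*$, is known.
\end{theorem}

Adopt the convention that a number costs $O(\log N)$ bits, and consider constant $\kappa$, a constant number of rounds and $O(p)$ numbers per machine. For $L=o(p/\log N)$, Theorems \ref{th:one} and \ref{th:low} identify the best worst-case error as $p/N$, up to an arbitrarily small power of $N$. For $L\ge pN^\delta$, any polynomial accuracy is attainable. The proof of the lower bound is a linear-algebraic form of the pointer-chasing argument of \citet{NW}.

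\section{Exact Recovery: Application to Quantile Regression}\label{sec:exact}

A piecewise linear loss violates {\tt(B3)}, but most of its terms are affine near $\erm$. Those terms are fully described by the pooled subgradient. Collapsing them is the preprocessing idea of \citet{PK}, and Theorem \ref{th:one} leaves very few other terms.

Run Algorithm \ref{alg:one} for $K\le\log N$ rounds with independent $\zeta_k\sim\mathcal N(0,\sigma^2I_p)$, where $\sigma=\sqrt p\log^3N/N$. Call the output $\vartheta$, and put
\[
\omega=N^{(1-c_0)^K}\log^5N,\qquad r=\omega p/N.
\]
In one more round, collect $g_N(\vartheta)$ and a set of observations. Let $S$ index these together with the data of the first machine. With $D_i$ as in Algorithm \ref{alg:two}, return $\vartheta+\tilde u$, where $\tilde u$ is the minimum-norm solution of
\begin{equation}\label{eq:relax}
\min_{\|u\|\le r}\Big\{g_N(\vartheta)'u+\frac1N\sum_{i\in S}D_i(u)\Big\}.
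\end{equation}

\begin{theorem}[Exact recovery]\label{th:exact}
Assume {\tt(B1)} and {\tt(B2)}. In each of the following cases, $\vartheta+\tilde u$ is w.h.p.\ an exact minimizer of $F_N$.
\begin{enumerate}
\item[(a)] For some $\nu\ge1$ and all $\theta\in\Theta_0$, $t>0$, the loss fails to be affine on $\B(\theta,t)$ with probability at most $\nu t$. The machines send the observations whose loss is not affine on $\B(\vartheta,r)$. Their number is $O_\P(\nu p\omega)$.
\item[(b)] In Example \ref{ex:qr}, $Y$ has a uniformly bounded conditional density given $X$, $\sup_{\|v\|=1}\E e^{t_0|v'X|}\le C$, and $p^2\omega\log^2N=o(N)$. The machines send the observations with $|Y_i-X_i'\vartheta|\le r\log^2N$. Their number is $O_\P(p\omega\log^2N)$.
\end{enumerate}
\end{theorem}

Part (a) covers quantile regression with $\nu=C\sqrt p$ and no further restriction on $p$. Part (b) removes the factor $\sqrt p$ when $p\le N^{1/2-c}$. In that range, $pN^\delta$ observations in total suffice after a constant number of rounds, and $O_\P(p\log^7N)$ after $O(\log\log N)$ rounds. The noise $\zeta_k$ makes $\vartheta$ nearly independent of each single response. This device comes from differential privacy and adaptive data analysis \citep{DFH}.

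\section{Conclusions}\label{sec:conc}

The error floor of distributed FONE for non-smooth losses can always be lowered from about $p/n$ to about $p/N$. Whether it can be removed in a constant number of rounds depends on the total bandwidth, and the transition occurs at about $p$ machines.

The results have limits. The second stage transmits raw observations and uses loss values, and we have not bounded its local computation. Our upper bounds count real numbers while the lower bound counts bits; we have not analyzed the rounding of observations. The lower bound concerns the class {\tt(B2)}--{\tt(B3)} and is not specific to quantile regression. Finally, we do not know whether the objective gap $N^{-\gamma}$ is attainable in a constant number of rounds under {\tt(B2)} alone.

\appendix
\section{Verification of the Conditions}\label{app:ver}

All parts of {\tt(B2)} but the last are contained in {\tt(C2)} and {\tt(C3$^*$)} of \citet{CLZ}, together with their standing assumption $G(\theta^*)=0$. Their condition $\sup_{\|v\|=1}\E\sup_\theta e^{t_0|v'g(\theta,\xi)|}\le C$ gives the last part, since $\E\Lambda^2\le\sum_{j\le p}\E\sup_\theta g_j(\theta,\xi)^2\le Cp$. They verify these conditions for quantile regression.

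In Example \ref{ex:ridge}, $h\ge\kappa\|u\|^2$, so {\tt(B3)} holds. In Example \ref{ex:rob}, suppose that $\E XX'\succeq cI$, that $\sup_{\|v\|=1}\E e^{t_0|v'X|}\le C$, and that the conditional density of $Y-X'\theta^*$ is uniformly bounded below on each bounded set. The Paley--Zygmund and Markov inequalities show that, with probability at least $c$, both $|X'u|\ge c\|u\|$ and $|X'(\theta-\theta^*)|\le C$. Given such an $X$, the residual $Y-X'\theta$ lies in the middle third of the interval of strong convexity with probability at least $c$. On this event $h\ge c\min(|X'u|,1)^2\ge c\|u\|^2$. Hence {\tt(B3)} holds with a constant $\kappa$.

\section{Proof of Theorem \ref{th:one}}

Work on the event of Lemma \ref{lem:inc} (Appendix \ref{app:tech}) intersected with $\{\|\erm_0-\theta^*\|\le\tau_n\}$. For large $n$ we have $\eps_N\le\eps_n\le\tau_n^3$. For later use we allow $\|\zeta_k\|\le\eps$, where $\eps_N\le\eps=o(\tau_n)$, and prove
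\begin{equation}\label{eq:pert}
\|\erm_K-\erm\|\le CN^{(1-c_0)^K}\eps.
\end{equation}

Consider the inner loop, and let $e_t=z_t-z_0+\tau_n\Sigma^{-1}a_k/\|a_k\|$, so that $\|e_0\|\le\tau_n/c_1$. If $\|e_{t-1}\|\le\tau_n/c_1$, Lemma \ref{lem:inc} shows that the expression in braces in the update is within $C\tau_n^2$ of $\Sigma e_{t-1}$. Hence
\[
\|e_t\|\le(1-c_1/\log n)\|e_{t-1}\|+C\tau_n^2/\log n\le\tau_n/c_1.
\]
Iterating the first inequality gives $\|e_T\|\le C\tau_n^2$. Therefore $\|\erm_k-\erm_{k-1}+\Sigma^{-1}a_k\|\le C\tau_n\|a_k\|$.

Let $d_k=\|\erm_k-\erm\|$, so that $d_0\le2\tau_n$. If $d_{k-1}\le2\tau_n$, apply Lemma \ref{lem:inc} with the subgradient $0\in\partial F_N(\erm)$ to get
\[
\|a_k-\Sigma(\erm_{k-1}-\erm)\|\le C(\tau_nd_{k-1}+\sqrt{\eps d_{k-1}}+\eps).
\]
Thus, for a constant $C_1\ge1$,
\[
d_k\le C_1\max\{\tau_nd_{k-1},\sqrt{\eps d_{k-1}},\eps\}\le2\tau_n .
\]
Define $x_k\in[0,1]$ by $N^{x_k}=\max\{1,d_k/(C_1^2\eps)\}$. Since $C_1\tau_n\le N^{-c_0}$ and $c_0\le1/2$, we obtain $x_k\le\max(x_{k-1}-c_0,x_{k-1}/2)\le(1-c_0)x_{k-1}$. This proves \eqref{eq:pert}. \qed

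\section{Proofs for Curvature Sampling}

\subsection{Proof of Proposition \ref{prop:step}}

All iterates lie in $\mathcal B$ by convexity. Write $\Delta=\Delta(\vartheta)$ and
\[
P(u)=F_N(\vartheta+u)-F_N(\vartheta)=g_N(\vartheta)'u+\frac1N\sum_iD_i(u).
\]
Define $\bar P$ in the same way with $\bar D_i$ in place of $D_i$. Since $D_i\ge0$ and $D_i(u)+D_i(-u)=h(\vartheta,u,\xi_i)$,
\begin{equation}\label{eq:par}
D_i(u)\le M_i(\|u\|^2+t_N^2)\qquad\text{for }\|u\|\le R.
\end{equation}
Terms with $M_i=0$ vanish on $U$ and are dropped. Let $\mathcal L=\{i:0<\pi_i<1\}$.

\emph{Step 1: the cost of smoothing.} For $u,v\in U$, write $(1-\eta)u=(1-\eta)v+\eta\cdot\frac{1-\eta}\eta(u-v)$. The last vector has norm at most $R$. Convexity and \eqref{eq:par} give
\[
D_i((1-\eta)u)\le(1-\eta)\{D_i(v)+(M_i/\eta)\|u-v\|^2\}+\eta M_it_N^2.
\]
For $i\in\mathcal L$, minimize over $v$ and use $M_i\le b$. For $\pi_i=1$, use $D_i((1-\eta)u)\le(1-\eta)D_i(u)$. Since also $\bar D_i\le D_i$ on $U$, we obtain
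\begin{equation}\label{eq:sand}
\bar P(u)\le P(u),\qquad P((1-\eta)u)\le(1-\eta)\bar P(u)+\eta bt_N^2\qquad(u\in U).
\end{equation}
Let $Q(u)=\bar P(u)+\frac\lambda2\|u\|^2$, let $\bar u$ minimize $Q$ on $U$, and put $\Gamma=Q(0)-Q(\bar u)=-Q(\bar u)$. The minimum of $P$ is $-\Delta$, attained at $\erm-\vartheta\in U$. So \eqref{eq:sand} yields
\begin{equation}\label{eq:gam}
Q(\bar u)\le-\Delta+\tfrac\lambda2\|\vartheta-\erm\|^2,\qquad(1-\eta)\Gamma\le\Delta+\eta bt_N^2.
\end{equation}

\emph{Step 2: recentering.} For $i\in\mathcal L$, the Moreau envelope $\bar D_i$ is convex on $\R^p$, is minimized at $0$, and has a $\beta_i$-Lipschitz gradient with $\beta_i=2M_i/\eta$. Note that $\beta_i/(N\pi_i)=\eta\lambda$. Put
\[
y_i=\nabla\bar D_i(\bar u),\qquad B_i(u)=\bar D_i(u)-\bar D_i(\bar u)-y_i'(u-\bar u)\ge0.
\]
A nonnegative $\beta_i$-smooth function satisfies $\|\nabla B_i\|^2\le2\beta_iB_i$. In particular $\|y_i\|^2\le2\beta_iB_i(0)$. Define $H$ by
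\[
Q(u)-Q(\bar u)=H(u)+\frac1N\sum_{i\in\mathcal L}B_i(u).
\]
Then $H$ is $\lambda$-strongly convex and $H(\bar u)=0$. Since $\nabla B_i(\bar u)=0$, the point $\bar u$ also minimizes $H$ on $U$. Hence $H(u)\ge\frac\lambda2\|u-\bar u\|^2$ on $U$, and $N^{-1}\sum_{\mathcal L}B_i(0)\le\Gamma$.

Let $y=N^{-1}\sum_{\mathcal L}(I_i/\pi_i-1)y_i$ and $V=H(\tilde u)+N^{-1}\sum_{\mathcal L}(I_i/\pi_i)B_i(\tilde u)$. The objective of \eqref{eq:sur} at $\tilde u$, minus its value at $\bar u$, equals $V+y'(\tilde u-\bar u)$ and is nonpositive. Thus $V\le\|y\|\sqrt{2V/\lambda}$, and
\begin{equation}\label{eq:V}
\E V\le\frac2\lambda\E\|y\|^2\le\frac{2}{\lambda N^2}\sum_{i\in\mathcal L}\frac{2\beta_iB_i(0)}{\pi_i}\le4\eta\Gamma.
\end{equation}

\emph{Step 3: stability.} Fix $i\in\mathcal L$. Let $u^0$ and $u^1$ solve \eqref{eq:sur} with $I_i$ set to $0$ and to $1$. Comparing their optimality conditions gives
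\[
\|u^0-u^1\|\le\frac{\|\nabla\bar D_i(u^1)\|}{\lambda N\pi_i}=\frac\eta{\beta_i}\|\nabla B_i(u^1)+y_i\|.
\]
Hence $\beta_i\|u^0-u^1\|^2\le4\eta^2\{B_i(u^1)+B_i(0)\}$. By smoothness and $\|\nabla B_i\|^2\le2\beta_iB_i$,
\[
B_i(u^0)\le2B_i(u^1)+\beta_i\|u^0-u^1\|^2\le3B_i(u^1)+4\eta^2B_i(0).
\]
The last expression also bounds $B_i(\tilde u)$, because $\tilde u\in\{u^0,u^1\}$. As $u^1$ is independent of $I_i$, we have $\E B_i(u^1)=\E\{(I_i/\pi_i)B_i(\tilde u)\}$. Summing over $i$ and using \eqref{eq:V},
\[
\E Q(\tilde u)-Q(\bar u)\le3\E V+4\eta^2\Gamma\le14\eta\Gamma.
\]
By \eqref{eq:sand}, $\Delta(\vartheta_k)\le\Delta+(1-\eta)Q(\tilde u)+\eta bt_N^2$. Take expectations, insert \eqref{eq:gam}, and use $14\eta^2+\eta\le4$. \qed

\subsection{Proof of Theorem \ref{th:main}}

The assumption on $s$ gives $\eps_N\le N^{-4\delta}\log N$, $R\to0$, $1\le b\le N$ and $N^{-1}\le\lambda\le2N^{-2\delta}\log N$. By Theorem \ref{th:one} and Lemma \ref{lem:inc}, w.h.p.\ the ball $\mathcal B$ contains every ERM, lies within $C\sqrt{\eps_N}$ of $\theta^*$, and $\Delta(\vartheta_0)\le1$. We work on this event and on those of Lemmas \ref{lem:open} and \ref{lem:grow}. These events depend only on the data, and the expectations in (b) and (c) below are conditional on the data.

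(a) By Lemma \ref{lem:open} and a Chernoff bound, w.h.p.\ at most $Cs$ observations are sent in each round. Both algorithms treat the observations outside the first machine symmetrically. Hence the set sent in a round, given its size, is a uniform subset of them. The probability that its size is at most $Cs$ and that some machine holds $j$ or more of its elements is at most $L[eCs/\{j(L-1)\}]^j$. This tends to zero when $j$ is a large multiple of $s/L+\log N$. If $s\le LN^{-\delta}$, it tends to zero for a constant $j>1/\delta$.

(b) Insert Lemma \ref{lem:grow}(a) into Proposition \ref{prop:step}. Since $C\lambda\le\eta$ and $bt_N^2\le\lambda\eps_N^2$,
\[
\E\Delta(\vartheta_k)\le16\eta\,\E\Delta(\vartheta_{k-1})+C\lambda\eps_N^2.
\]
Also $(16\eta)^K\le CN^{-2\gamma-4}\le C\lambda\eps_N^2$. Thus $\E\Delta(\vartheta_K)\le C\lambda\eps_N^2$, which is the claim.

(c) Use Lemma \ref{lem:grow}(b) instead. Now $8\lambda/\kappa\le16N^{-2\delta}\log N\le\eta$, so
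\[
\E\Delta(\vartheta_k)\le16\eta\,\E\Delta(\vartheta_{k-1})+CNt_N^2,\qquad\E\Delta(\vartheta_K)\le CN^{-2\gamma-3}.
\]
Since $\kappa\ge1/N$, Lemma \ref{lem:grow}(b) gives $\E\sup_{\erm}\|\vartheta_K-\erm\|^2\le CN^{-2\gamma-2}$. Markov's inequality proves (c). For the final statement take $s=pN^{4\delta}/\kappa$. \qed

\section{Proof of Theorem \ref{th:low}}

\emph{Step 1: the model.} Let $m=2K+1$, $k=\lfloor p/(2m+2)\rfloor$ and $d=2k$. Group the first $(m+1)d$ coordinates into blocks $0,\dots,m$ of size $d$. An observation is $\xi=(J,z)$, where $\P(J=t)=30d/N$ for $t=1,\dots,m$, and $J=0$ otherwise. If $J=0$ then $z=0$. If $J=t\ge1$, then $z$ has independent $\mathcal N(0,I_d/d)$ vectors $a$ and $b$ in blocks $t-1$ and $t$, and zeros elsewhere. Thus $N\E zz'$ is diagonal and at most $60I$.

Let $\psi$ be the Huber function with $\psi'(x)=\max\{-w,\min(x,w)\}$, where $w=\sqrt d/N$. With $e_1$ the first coordinate vector, put
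\[
f(\theta,\xi)=\tfrac12\|\theta\|^2-\rho e_1'\theta+\beta N\{\psi(z'\theta)-\E\psi(z'\theta)\},\qquad
\beta=\frac{10^{-m}}{8\cdot128^{m+1}},\quad\rho=\frac{c'd}N.
\]
The constant $c'\in(0,1)$ will be chosen to depend only on $m$. Since $60\beta\le1/2$, the loss is $\frac12$-strongly convex, and {\tt(B3)} holds with $\kappa=1/2$.

We check {\tt(B2)} with $R_0=t_0=1$. Clearly $G(\theta)=\theta-\rho e_1$. The nonrandom part of $g$ is $1$-Lipschitz and bounded on $\Theta$. The random part $\beta N\psi'(z'\theta)z$ has projection at most $\sqrt d|v'z|$ on a unit vector $v$, and norm at most $\sqrt d\|z\|$. This gives the exponential moment and $\E\Lambda^2\le Cp$. Its increment $Z$ over a displacement $u$ satisfies $|Z|\le|v'z|\min(2\sqrt d,N|z'u|)$. If $v_{(t)}$ is the part of $v$ in blocks $t-1$ and $t$, then
\[
\E Z^2e^{|Z|}\le2\sqrt dN\,\E\{(v'z)^2|z'u|e^{2\sqrt d|v'z|}\}\le C\sum_t\|v_{(t)}\|^2\|u\|\le C\|u\|.
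\]

Call the first $\lceil L/2\rceil$ machines party $0$ and the others party $1$. Each party holds at least $N/3$ observations. The observations with $J=t$ form \emph{layer} $t$, whose \emph{owner} is party $t\bmod2$. Let $Z_t$ have rows $(a_i',b_i')$ for $i$ in layer $t$, and write
\[
A_t=\sum_{i:J_i=t}b_ia_i'=B_tG_t+C_t .
\]
Here $B_t$ has the owner's $b_i$ as columns, $G_t$ has the owner's $a_i'$ as rows, and $C_t$ is the other party's contribution. W.h.p.\ each layer has at most $31d$ observations, of which its owner holds at least $9d$. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}. Taking $x=\sqrt d$, we get w.h.p.
\begin{equation}\label{eq:sv}
\|Z_t\|\le8,\qquad B_tB_t'\succeq I_d\qquad(1\le t\le m).
\end{equation}

\emph{Step 2: the ERM encodes a matrix product.} Let $x_0=e_1\in\R^d$ and $x_t=A_tx_{t-1}$. The matrix $H=\sum_iz_iz_i'-N\E zz'$ is block tridiagonal with subdiagonal blocks $A_t$, and $\|H\|\le128$ by \eqref{eq:sv}. Put $\theta^\circ=\rho(I+\beta H)^{-1}e_1$, so that $\|\theta^\circ\|\le2\rho$. Block $m$ of $H^je_1$ is zero for $j<m$ and equals $x_m$ for $j=m$. By the Neumann series, block $m$ of $\theta^\circ$ satisfies
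\begin{equation}\label{eq:neu}
\|\theta^\circ_{[m]}-\rho(-\beta)^mx_m\|\le2\rho(128\beta)^{m+1}=\rho(\beta/10)^m/4.
\end{equation}
Let $\chi(x)=\psi'(x)-x$, so that $|\chi(x)|\le x^2/w$. Then
\[
\nabla F_N(\theta^\circ)=\beta\sum_iz_i\chi(z_i'\theta^\circ)-\beta N\E_z\{z\chi(z'\theta^\circ)\}.
\]
By Gaussian third moments, the second term has norm at most $Cm\rho^2/(w\sqrt d)=Cmc'\rho$. The first has norm at most $Cw^{-1}\{\sum_i(z_i'\theta^\circ)^4\}^{1/2}$. Condition on the labels $J_i$ and on all $Z_t'Z_t$, which determine $\theta^\circ$ and $\|Z_t\|$. By rotation invariance, $(z_i'\theta^\circ)_{J_i=t}$ is uniform on a sphere. When $\|Z_t\|\le8$ for all $t$ and the layer sizes are as above, this sphere has radius at most $16\rho$ in a space of dimension at least $9d$. The conditional mean of $\sum_i(z_i'\theta^\circ)^4$ is then at most $Cm\rho^4/d$. By Markov's inequality and strong convexity, with probability at least $0.95-o(1)$,
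\begin{equation}\label{eq:lin}
\|\erm-\theta^\circ\|\le2\|\nabla F_N(\theta^\circ)\|\le Cmc'\rho\le\rho(\beta/10)^m/4,
\end{equation}
where the last inequality fixes $c'$.

By \eqref{eq:neu} and \eqref{eq:lin}, the bound $\|\tilde\theta-\erm\|\ge\rho(\beta/10)^m/2$ and the theorem will follow once we show that, for $B\le k^2$,
\begin{equation}\label{eq:chase}
\dist\big(x_m,{\rm span}(\tilde\theta_{[m]})\big)\ge10^{-m}\qquad\text{w.h.p.}
\end{equation}

\emph{Step 3: the product cannot be located.} Reveal to both parties the protocol's random coins, all labels, all $b_i$, and the observations of each layer held by its non-owner. Fix these, with $B_tB_t'\succeq I_d$. What remains private are the independent Gaussian matrices $G_t$. View the protocol as $2K=m-1$ steps. In each step both parties send a string, possibly empty, that depends on their own data and the earlier steps. All subspaces below lie in $\R^d$ and have dimension at most $k$.

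Suppose that each of the fixed vectors $x^1,\dots,x^l$ is at distance at least $\varepsilon$ from the span of its predecessors. Given $G_tx^1,\dots,G_tx^{j-1}$, the vector $A_tx^j$ is Gaussian with covariance at least $\varepsilon^2I/d$. Project it on $k$ directions orthogonal to a subspace $W_j$. The projection has density at most $(2\pi\varepsilon^2/d)^{-k/2}$, and a ball of radius $\varepsilon/10$ in $\R^k$ has volume at most $(2\pi e/k)^{k/2}(\varepsilon/10)^k$. The product is $(e/50)^{k/2}\le4^{-k}$. Therefore
\begin{equation}\label{eq:ball}
\P\{\dist(A_tx^j,W_j)<\varepsilon/10\text{ for all }j\le l\}\le4^{-kl}.
\end{equation}

Let $\mathcal F_t$ be generated by $G_1,\dots,G_t$ and the first $t$ steps, and put
\[
\mu_t=\sup_W\P\{\dist(x_t,W)<10^{-t}\mid\mathcal F_{t-1}\}.
\]
The supremum may be taken over a countable dense family of subspaces. By \eqref{eq:ball}, $\mu_1\le4^{-k}$.

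Fix $1\le t\le m-1$. Let $V$ be the private data of the owner of layer $t$. Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and the \emph{other} party's message in step $t$. Prescribing these messages restricts the two parties' data separately. So, given $\mathcal G$, the matrix $A_{t+1}$ is independent of $V$, and $V$ has the same law as given $\mathcal F_{t-1}$. Moreover, outside an event of probability $2^{-k}$, the messages in $\mathcal G$ have probability at least $2^{-B-k}$ given $G_1,\dots,G_{t-1}$. In that case the law of $A_{t+1}$ given $\mathcal G$ is at most $2^{B+k}$ times its original law.

Fix such a value of $\mathcal G$, so that $x_t=x_t(V)$. For any subspace $W=W(\mathcal G,V)$, define
\[
\phi(A)=\P\{\dist(Ax_t(V),W(V))<10^{-t-1}\mid\mathcal G\}.
\]
Draw $k$ conditionally independent copies $V^1,\dots,V^k$ of $V$. Consider the event that, for every $j$, the copy $V^j$ satisfies the inequality defining $\phi(A)$ and $x_t(V^j)$ is at distance at least $10^{-t}$ from the span of its predecessors. For fixed $A$, exposing the copies one at a time shows that this event has probability at least $(\phi(A)-\mu_t)_+^k$. For fixed copies and $A=A_{t+1}$, its probability is at most $2^{B+k}4^{-k^2}\le2^{k-k^2}$ by \eqref{eq:ball}. Fubini's theorem and Jensen's inequality give $\E\{\phi(A_{t+1})\mid\mathcal G\}\le\mu_t+2^{1-k}$. Hence
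\begin{equation}\label{eq:ind}
\P\{\dist(x_{t+1},W)<10^{-t-1}\}\le\E\mu_t+3\cdot2^{-k}.
\end{equation}
Every $\mathcal F_t$-measurable subspace is a function of $(\mathcal G,V)$, so $\E\mu_{t+1}\le\E\mu_t+3\cdot2^{-k}$. At $t=m-1=2K$, the data $V$ belong to party $0$, and $\tilde\theta$ is a function of $(\mathcal G,V)$. Taking $W={\rm span}(\tilde\theta_{[m]})$ in \eqref{eq:ind} bounds the failure probability in \eqref{eq:chase} by $3m2^{-k}\to0$. \qed

\section{Proof of Theorem \ref{th:exact}}

By Markov's inequality and a union bound, w.h.p.\ $\max_k\|\zeta_k\|\le p\log^4N/N=o(\tau_n)$. So \eqref{eq:pert} and its proof show that w.h.p.\ $\vartheta\in\Theta_0$ and all ERMs lie in $\B(\vartheta,r)$. Since $D_i\ge0$, the objective in \eqref{eq:relax} is at most $F_N(\vartheta+u)-F_N(\vartheta)$. It follows that $\vartheta+\tilde u$ is an ERM whenever $D_i(\tilde u)=0$ for all $i\notin S$.

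(a) Here $D_i=0$ on $\B(0,r)$ for $i\notin S$. To count the observations sent, take an $r$-net of $\Theta_0$ with at most $e^{Cp\log N}$ points. Each loss that is sent fails to be affine on the ball of radius $2r$ about the net point nearest to $\vartheta$. A Chernoff bound and a union bound give w.h.p.\ at most $C(N\nu r+p\log N)\le C\nu p\omega$ such observations.

(b) Put $w=r\log^2N$ and $e_i=Y_i-X_i'\vartheta$. W.h.p.\ the design satisfies
\begin{equation}\label{eq:des}
\max_i\|X_i\|\le C\sqrt p\log N,\qquad\sup_{\|v\|\le1}\sum_i(|X_i'v|-\log^2N)_+\le Cp\log N.
\end{equation}
The first bound follows coordinatewise. For the second, $\E\exp\{t_0(|X'v|-\log^2N)_+\}\le1+1/N$. Thus for fixed $v$ the sum exceeds $x$ with probability at most $e^{1-t_0x}$, and an $N^{-3}$-net finishes the argument. We fix such a design.

Fix $i$ outside the first machine, and condition on all responses but $Y_i$. Given the past, $a_k$ is Gaussian with covariance $\sigma^2I$, and changing $Y_i$ moves its mean by at most $\|X_i\|/N$. Compare the laws of $(a_1,\dots,a_K)$ under two values $y,y'$ of $Y_i$. Under $y$, the log-likelihood ratio is a martingale plus a drift. The martingale has conditionally Gaussian increments of total variance at most
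$v_N=K\|X_i\|^2/(N\sigma)^2\le C\log^{-3}N$, and the drift is at most $v_N/2$. So the log-likelihood ratio exceeds $1$ with probability at most $e^{-1/(8v_N)}\le N^{-2}$.

Let $\P^\circ$ be the law under which $Y_i$ keeps its distribution, while $\vartheta$ is generated independently of it with the $i$th response set to $0$. For any function $\varphi$ of $(Y_i,\vartheta)$ with values in $[0,1]$, the preceding bound gives
\begin{equation}\label{eq:dp}
\E\varphi\le e\,\E^\circ\varphi+N^{-2},\qquad\E^\circ\varphi\le e\,\E\varphi+N^{-2}.
\end{equation}
In particular $\P(|e_i|\le w)\le Cw+N^{-2}$, which proves the bound on the number of observations sent.

If $i\notin S$ and $D_i(\tilde u)>0$, then the event $\mathcal V_i=\{w<|e_i|\le|X_i'\tilde u|\}$ occurs. Let
\[
T_i=(|X_i'\tilde u|-w)_+,\qquad\mathcal A_i=\{|X_i'(\vartheta-\theta^*)|\le c\}
\]
for a small constant $c$. The condition on $p$ gives $w\to0$ and $\max_i\|X_i\|(r+C\sqrt{\eps_N})\to0$. Hence $T_i\le1$, and w.h.p.\ all the $\mathcal A_i$ hold.

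On $\{\pm e_i>w\}$, problem \eqref{eq:relax} depends on $(Y_i,\vartheta)$ only through $\vartheta$ and the sign. So $T_i=t_\pm(\vartheta)$ there, for two functions $t_\pm$. The density bound gives $\P^\circ(\mathcal V_i\mid\vartheta)\le C(t_++t_-)$. On $\mathcal A_i$ it also gives $\P^\circ(\pm e_i>w\mid\vartheta)\ge\min(\alpha,1-\alpha)/2$, so that $t_++t_-\le C\E^\circ(T_i\mid\vartheta)$. Using both parts of \eqref{eq:dp},
\[
\P(\mathcal V_i\cap\mathcal A_i)\le C\E T_i+CN^{-2}.
\]
Integrate over the other responses and sum over $i$. By \eqref{eq:des}, $\sum_iT_i\le Crp\log N=Cp^2\omega\log N/N\to0$. Thus w.h.p.\ no $\mathcal V_i$ occurs. \qed

\section{Technical Lemmas}\label{app:tech}

Bounds like the first lemma appear in \citet{CLZ} and \citet{CFTZ}. We include a proof under {\tt(B2)} that covers all subgradients. This is what makes $q_N$ unnecessary.

\begin{lemma}\label{lem:inc}
Assume {\tt(B2)} and $p=O(n^a)$. W.h.p., for $m\in\{n,N\}$, the function $F_m$ has minimizers, all within $C\sqrt{\eps_m}$ of $\theta^*$. Moreover, for all $\theta_1,\theta_2\in\Theta_0$ and $y_j\in\partial F_m(\theta_j)$, with $d=\|\theta_1-\theta_2\|$,
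\[
\|y_1-y_2-\Sigma(\theta_1-\theta_2)\|\le C\big(d\max_j\|\theta_j-\theta^*\|+\sqrt{\eps_md}+\eps_m\big).
\]
\end{lemma}
\begin{proof}
With $Z$ as in {\tt(B2)}, the inequality $e^x\le1+x+x^2e^{|x|}$ gives $\E e^{t(Z-\E Z)}\le e^{Ct^2d}$ for $|t|\le t_0$. Take an $\eps_m$-net of $\Theta$ and a $1/2$-net of the unit sphere, each with at most $e^{Cp\log m}$ points. By Chernoff and union bounds, w.h.p.\ all pairs in the first net satisfy
\begin{equation}\label{eq:net}
\|g_m(\theta_1)-g_m(\theta_2)-G(\theta_1)+G(\theta_2)\|\le C(\sqrt{\eps_md}+\eps_m).
\end{equation}
In the same way, $\|g_m(\theta^*)\|\le C\sqrt{\eps_m}$ w.h.p.

Let $\theta\in\Theta_0$ and $y\in\partial F_m(\theta)$, and let $\theta^\circ$ be the nearest net point. Let $v$ be the unit vector along $y-g_m(\theta^\circ)$, and let $\theta^+$ be the net point nearest to $\theta+2\eps_mv$. Monotonicity of subgradients and \eqref{eq:net} give
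\[
\eps_m\|y-g_m(\theta^\circ)\|\le\{y-g_m(\theta^\circ)\}'(\theta^+-\theta)\le\{g_m(\theta^+)-g_m(\theta^\circ)\}'(\theta^+-\theta)\le C\eps_m^2.
\]
So \eqref{eq:net} extends to all points of $\Theta_0$ and all subgradients. Linearizing $G$ gives the stated inequality. That inequality implies $g_m(\theta)'(\theta-\theta^*)>0$ on the sphere $\|\theta-\theta^*\|=C'\sqrt{\eps_m}$, for a large $C'$. By convexity, $F_m$ increases along rays beyond this sphere, which proves the claim about minimizers.
\end{proof}

In the next two lemmas we assume the setting of Theorem \ref{th:main}. Note that $\max_i\Lambda(\xi_i)\le N^2$ w.h.p.

\begin{lemma}\label{lem:open}
W.h.p., $\sup_{\theta\in\Theta_0}\sum_i\min\{1,M(\theta,\xi_i)/b\}\le Cs$.
\end{lemma}
\begin{proof}
Fix $\theta\in\Theta_0$. The function $h(u)=h(\theta,u,\xi)$ is convex and nonnegative. Let $Z\sim\mathcal N(0,I_p)$ and $0<\|u\|\le t\le2R$. The event $\mathcal E=\{|Z'u|\le\|u\|,\ \|Z\|\le3\sqrt p\}$ is symmetric and has probability at least $1/2$. By Jensen's inequality, $h(u)\le2\E_Z\{h(u+tZ)1_{\mathcal E}\}$. On $\mathcal E$, the standard Gaussian density at $Z$ is at most $e^{3/2}$ times its value at $Z+u/t$. A change of variables gives a bound free of $u$:
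\[
\sup_{\|u\|\le t}h(u)\le9\,\E_Z\big[h(tZ)1\{\|Z\|\le4\sqrt p\}\big].
\]
Since $\nabla G$ is bounded on $\Theta$, we have $\E_\xi h(u)\le C\|u\|^2$ for $\|u\|\le R_0/2$. Therefore
\begin{equation}\label{eq:pt}
\E\sup_{\|u\|\le t}h(u)\le Cpt^2
\end{equation}
if $4t\sqrt p\le R_0/2$. For larger $t$, \eqref{eq:pt} follows from $h(u)\le2\Lambda t$ and $\E\Lambda\le C\sqrt p\le Cpt$. Summing over the $O(\log N)$ dyadic scales between $t_N$ and $2R$ gives $\E M(\theta,\xi)\le Cp\log N$.

The sum in the lemma thus has mean at most $Cs$, and its terms lie in $[0,1]$. It exceeds $2Cs+x$ with probability at most $e^{-x}$. Each term is $4\Lambda(\xi_i)/t_N^2$-Lipschitz in $\theta$. A union bound over an $N^{-C}$-net of $\Theta_0$, with $x=Cp\log N\le Cs$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:grow}
W.h.p., for all $\theta\in\mathcal B$ and every ERM $\erm$:
(a) $\|\theta-\erm\|^2\le C\{\Delta(\theta)+\eps_N^2\}$;
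(b) $\|\theta-\erm\|^2\le16\Delta(\theta)/\kappa+4t_N^2$, if {\tt(B3)} holds with $\kappa s\ge pN^{4\delta}$.
\end{lemma}
\begin{proof}
Put $u=(\theta-\erm)/2$ and $\bar\theta=\erm+u$. For (a), convexity and Lemma \ref{lem:inc} give
\[
\Delta(\theta)\ge F_N(\theta)-F_N(\bar\theta)\ge g_N(\bar\theta)'u\ge\|u\|(c_1\|u\|/2-C\eps_N).
\]
For (b), first fix $\bar\theta\in\Theta_0$ and $t_N\le\|u\|\le R_0/4$. By a Chernoff bound, the average of $\min\{1,h(\bar\theta,u,\xi_i)/\|u\|^2\}$ is below $\kappa/2$ with probability at most $e^{-N\kappa/8}\le\exp(-pN^{4\delta}/8)$. W.h.p.\ this average is $N^C$-Lipschitz in $(\bar\theta,u)$. A net with $e^{Cp\log N}$ points shows that w.h.p.\ it is at least $\kappa/4$ for all such pairs. Consequently, if $\|\theta-\erm\|\ge2t_N$,
\[
\Delta(\theta)\ge F_N(\theta)+F_N(\erm)-2F_N(\bar\theta)\ge\kappa\|u\|^2/4=\kappa\|\theta-\erm\|^2/16.\qedhere
\]
\end{proof}

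\end{document}
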